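# Model Revision versus Bayesian Analysis of Stationary Processes, with Bounded Memory or Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker forecasts a process on a finite state space and is paid the logarithmic score. He may hold one prior on the stationary processes, or he may pass through a succession of Markov models, as Radner proposed. With unlimited resources, some prior always scores within $O(\log T)$ of the reviser at date $T$. I ask what resources are needed to earn the score of a prior that keeps up with the reviser, when shortfalls of order $T^\gamma$, $0<\gamma<1$, are tolerated.

First, for revisers with $O(T^\beta\log T)$ bits of memory, $0\le\beta<1$, memory of order $\min\{T,\,T^{1+\beta-\gamma}\log T\}$ always suffices, and no smaller order does. Second, if forecasts are computed by circuits of polynomial size, then either every exponent $\gamma$ is attainable for every reviser, or for some reviser none is. The latter happens if and only if nonuniform hitting-set generators exist, and so it happens if some one-way function is secure against such circuits. Each lower bound uses a specially constructed reviser, and holds for every prior, almost surely under a single ergodic process.

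Key Words and Phrases: model revision, bounded rationality, stationary processes, memory, pseudorandomness

## 1 Introduction

Radner (2002) describes two ways in which a decision-maker (DM) can learn about a stationary process. He can put a single prior on the Markov chains of all orders. Or he can work with one order at a time, moving now and then to a larger model with a new prior. Radner offers the second procedure, *model revision*, as a response to bounded rationality, and asks whether it can be carried out rationally. His theorems concern consistency, and no bound on the DM's abilities enters them. They leave open whether a limited DM gains anything from revision that a well-chosen prior would not give him. I answer this question for the logarithmic score and two resources, memory and computation.

Throughout, the state space is finite, and a prior means any prior on the stationary processes. Some such restriction is needed, since every forecaster is Bayesian for some nonstationary belief. When resources are free, revision is worth little. Ryabko (2018) shows that, for any class of processes and any forecaster, some prior on the class has expected regret $O(\log T)$ throughout the class. For stationary processes this holds on every path (Proposition 1).

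I first consider a simple reviser, who uses uniform priors, starts his counts afresh at each revision, and needs $O(T^\beta\log T)$ bits of memory. Take any DM with sublinear memory whose score is within $O(T^\gamma)$ of a Bayesian's, uniformly over paths, where $\gamma<\beta<1$. On suitable Markov chains this DM trails the reviser by a constant amount per period (Theorem 3).

The main results ask much less of the Bayesian. The prior need only keep within $O(T^\gamma)$ of the reviser, and a feasible forecaster need only earn the prior's score, less $O(T^\gamma)$. I determine the order of the memory that this requires in the worst case over revisers (Theorem 4). For example, against a reviser with $O(\log T)$ bits, a tolerance of $\sqrt T$ calls for memory of order $\sqrt T\log T$. For computation by circuits of polynomial size, I show that the task is impossible for every $\gamma<1$ if hitting-set generators exist, and possible for every $\gamma>0$ if they do not (Theorem 8). The revisers in these two lower bounds are built for the purpose. Their priors are point masses on chains whose orders are comparable to the current date.

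The reason for the lower bounds is that a stationary belief gives a word at least as much probability as any longer word ending with it. A Bayesian who profits from a short hint must therefore do nearly as well when the record begins just after the hint. A reviser has no such obligation.

Several lines of work are related. Van Erven, Grünwald and de Rooij (2012) show that switching among given models can beat averaging over the same models, and Ryabko (2016) shows that all priors on a class can fail when the truth lies outside it. Here all stationary priors are allowed, and the truth is stationary. Hellman and Cover (1970) and Wilson (2014) study finite memory for a given prior. Fortnow and Vohra (2009) bring computational hardness into the testing of forecasters. Closest to Theorem 4 is the result of Sharan et al. (2018) that a window of length of order $(\log n)/\epsilon$ is necessary and sufficient for predicting hidden Markov processes with $n$ states to within $\epsilon$ per period. My upper bound uses their idea, while my lower bound applies to every use of memory. I know of no earlier resource bound that separates model revision from all stationary priors.

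## 2 Preliminaries

The state space $I$ has $m\ge2$ elements, among them $0$ and $1$. Logarithms are to base 2. For an infinite sequence $x$, let $x^T$ be the word formed by its first $T$ symbols. For a probability measure $\nu$ on sequences, $\nu(w)$ is the probability of beginning with the word $w$. Let $S$ be the set of stationary measures, and $M(k)\subset S$ the set of Markov chains of order $k$.

A *forecaster* $F$ assigns to each word $w$ a probability vector $F(\cdot\mid w)$ on $I$, its forecast at *date* $|w|$. Products of forecasts define $F(v\mid w)$ and $F(w)$. The *score* at date $T$ is $\log F(x^T)$. Forecasters on $\{0,1\}^L$ are defined in the same way.

A Bayesian with prior $\mu$ on $S$ forecasts according to $\nu=\int p\,d\mu(p)$. This measure is stationary, and every stationary measure arises in this way. I therefore refer to $\nu\in S$ itself as a *prior*. For every $n$ and $v$,

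$$\nu(v)=\sum_{u\in I^n}\nu(uv).\tag{1}$$

A *reviser* is given by dates $0=t_0<t_1<\cdots$, increasing orders $k_n$, and priors $\mu^n$ on $M(k_n)$. At a date in $[t_n,t_{n+1})$ he issues the forecast of the Bayesian with prior $\mu^n$, given all the data.

A forecaster has *memory* $b(T)$ if at date $T$ it is in one of at most $2^{b(T)}$ states. The forecast is a function of the date and the state. The next state is a function of the date, the state and the new symbol. These functions are unrestricted.

A forecaster has *size* at most $g$ if each date's forecast is a vector of fractions, written in binary, computed from the history by a Boolean circuit of size at most $g$. The size of a circuit counts inputs, outputs and gates. The forecaster is *polynomial* if the circuit for date $T$ has size $T^{O(1)}$. By exact arithmetic, an average of $J$ forecasters of size $g$ on $\{0,1\}^L$, taken as measures, has size $(JgL)^{O(1)}$.

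Let $0<\gamma<1$. The forecaster $F$ *implements* the prior $\nu$ along $x$, with exponent $\gamma$, if for some $C$

$$2^{-CT^\gamma}\nu(x^T)\le F(x^T)\le 2^{CT^\gamma}\nu(x^T)\quad\text{for all }T\ge1.\tag{2}$$

The pair $(\nu,F)$ *covers* a forecaster $R$ along $x$, with exponent $\gamma$, if for some $C$

$$R(x^T)\le 2^{CT^\gamma}\nu(x^T)\quad\text{and}\quad \nu(x^T)\le 2^{CT^\gamma}F(x^T)\quad\text{for all }T\ge1.\tag{3}$$

Thus the prior keeps up with $R$, and $F$ earns the prior's score. Either property holds *uniformly* if one $C$ serves for all $x$.

The first proposition records a standard construction.

**Proposition 1** *For every forecaster $R$ there is a prior $\nu$ with $\nu(x^T)\ge R(x^T)/(4T^2)$ for all $x$ and $T\ge1$.*

**Proof.** Concatenate independent blocks of length $2^j$, each drawn from $R$, and start at a uniformly chosen position in the first block. The resulting law $\nu_j$ is stationary, and $\nu_j(w)\ge2^{-j}R(w)$ for $|w|\le2^j$. Take $\nu=\sum_{j\ge1}2^{-j}\nu_j$, and use a term with $T\le2^j\le2T$.

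The second is the leftover hash lemma (see Håstad et al., 1999). "Distance" always means total variation distance.

**Proposition 2** *Let $H_\kappa$ be a random map into $\{0,1\}^s$ such that $\Pr\{H_\kappa(u)=H_\kappa(u')\}\le2^{-s}+\zeta$ whenever $u\ne u'$. Let $U$ be independent of $\kappa$ and take no value with probability above $\pi$. Then $(\kappa,H_\kappa(U))$ is within distance $\sqrt{2^s(\pi+\zeta)}$ of $(\kappa,V)$, where $V$ is uniform and independent of $\kappa$.*

**Proof.** Two independent copies of $U$ have the same image with probability at most $\pi+2^{-s}+\zeta$. Hence the squared Euclidean norm of the difference between the law of $H_\kappa(U)$ and the uniform law has mean at most $\pi+\zeta$ over $\kappa$. Apply the Cauchy–Schwarz inequality.

## 3 Bounded Memory

### 3.1 A Reviser with Uniform Priors

Fix $0<\beta<1$ and put $t(k)=\lceil m^{k/\beta}\rceil$. Before date $t(1)$ the DM forecasts uniformly. At a date in $[t(k),t(k+1))$ he gives the symbol $i$ the probability

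$$\frac{N_{hi}+1}{\sum_{i'}N_{hi'}+m}.$$

Here $h$ is the word formed by the last $k$ symbols, and $N_{hi}$ counts the transitions from $h$ to $i$ since date $t(k)$. This is Laplace's rule, which comes from the uniform prior on transition matrices. The procedure differs from Radner's in that the DM discards his old counts and conditions on the initial block. Its memory is $O(T^\beta\log T)$.

**Theorem 3** *Let $R$ be this forecaster, and let $0<\gamma<\beta$. Suppose that $F$ has memory $o(T)$ and implements some prior uniformly, with exponent $\gamma$. Then there are irreducible chains $p_k\in M(k)$ and dates $T_k\to\infty$ such that, with $p_k$-probability one,*

$$\log R(x^{T_k})-\log F(x^{T_k})\ge\left(\tfrac12-o(1)\right)T_k.$$

**Proof.** Let $\nu$ be the prior and $b$ the memory of $F$. Choose $\beta'\in(\gamma,\beta)$, and put $n=m^k$ and $T=T_k=n\lceil n^{1/\beta'-1}\rceil$. As $k\to\infty$, both $n$ and $t(k)$ are $o(T)$, and the error $r=CT^\gamma$ in (2) is $o(n)$.

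Consider the words of length $n$ that, read cyclically, contain each word of length $k$ exactly once. There are $(m!)^{n/m}\ge2^{n/2}$ of them (van Aardenne-Ehrenfest and de Bruijn, 1951). At least $2^{n/2-b(n)}$ of them lead $F$ to the same state. Among these let $u$ have the least $F$-probability, so that $F(u'v)\ge F(uv)$ for each such $u'$ and every $v$. By (1) and (2),

$$\nu(v)\ge2^{n/2-b(n)-2r}\,\nu(uv)\quad\text{whenever }|uv|\le T.$$

Apply this to the successive powers of $u$. It gives $\log\nu(u^{T/n-1})\le-(\frac12-o(1))T$.

Let $p_k$ be the uniform measure on the shifts of $uuu\cdots$, which is an irreducible chain of order $k$. On each of its paths $x^T$ contains $u^{T/n-1}$. By stationarity and (2), $\log F(x^T)\le-(\frac12-o(1))T$.

Laplace's rule gives any $N$ successive outcomes in one context probability at least $(N+1)^{-m}m^{-N}$, and at least $(N+1)^{-m}$ if they are all equal. Under $p_k$ they are all equal once the order has reached $k$. Summing over contexts and orders,

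$$-\log R(x^T)\le t(k)\log m+O(T^\beta\log T)=o(T),$$

which proves the theorem.

### 3.2 The Memory Threshold

Theorem 3 requires accuracy on all paths, including very unlikely ones, and its process changes with the date. The lower bound in the next theorem has neither feature.

**Theorem 4** *Let $0\le\beta<1$ and $0<\gamma<1$, and put*

$$b^*(T)=\min\{T,\ T^{1+\beta-\gamma}\log T\}.$$

*(i) Let $R$ be any forecaster with memory $O(T^\beta\log T)$. There are a prior $\nu$ and a forecaster $F$ with memory $O(b^*)$ that cover $R$ uniformly, with exponent $\gamma$. If $\beta=0$ or $\beta\ge\gamma$, they can be chosen so that $F$ also implements $\nu$ uniformly.*

*(ii) Let $b\ge1$ be nondecreasing, with $b=o(b^*)$. There are a reviser $R$ with memory $O(T^\beta\log T)$ and an ergodic $p\in S$ with the following property. For every prior $\nu$ and every $F$ with memory $O(b)$, the paths along which $(\nu,F)$ covers $R$ with exponent $\gamma$ have $p$-probability zero.*

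**Proof of (i).** If $\beta\ge\gamma$, the whole history can be stored, and $F=\nu$ from Proposition 1 will do. Suppose that $\beta<\gamma$.

For $j\ge1$ define a hidden Markov process as follows. Its states are the pairs (date, state of $R$) with date less than $2^j$, together with one extra state. A pair emits a symbol according to $R$ and moves as $R$ does, passing to the extra state when the date reaches $2^j$. The extra state emits uniformly and stays put. After each move, with probability $2^{-j}$, the state is replaced by a uniformly chosen one. Let $\nu_j$ be the stationary law of the output.

Given any past output, including the empty one, every state has probability at least $2^{-e_j}$, where $e_j=O(j2^{j\beta})$. Hence $\nu_j(v\mid u)$ lies between $2^{-e_j}$ and $1$ times the largest probability of emitting $v$ from a single state. Starting from the extra state, or from the initial state of $R$, gives two further bounds. Altogether,

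$$|\log\nu_j(v\mid u)-\log\nu_j(v)|\le e_j,\qquad \nu_j(v)\ge2^{-e_j}(2m)^{-|v|},\tag{4}$$

$$\nu_j(w)\ge2^{-e_j-2}R(w)\quad\text{for }|w|\le2^j.\tag{5}$$

Cut time into blocks at the dates $T_0=0$, $T_{i+1}=T_i+\lceil b^*(T_i+2)\rceil$. The number of blocks begun by date $T\ge2$ is $n(T)=O(T^{\gamma-\beta}/\log T)$. Call $j$ *active* in block $i$ if $T_i\ge2^{j\gamma^2/2}$. Let $f_{ij}$ be $\nu_j$ if $j$ is active, and the uniform measure otherwise.

For a word $w$ of length $T$ with blocks $v_0,v_1,\dots$, the last possibly incomplete, put $\tilde\nu_j(w)=\prod_if_{ij}(v_i)$. By (4),

$$|\log\tilde\nu_j(w)-\log\nu_j(w)|=O\!\left(n(T)e_j+2^{j\gamma^2/2}\right).\tag{6}$$

Replacing both $T$ and $2^j$ by their maximum shows that this is at most $C(T^\gamma+2^{j\gamma})$ for a constant $C$.

Let $\tilde\nu=\sum\tilde\alpha_j\tilde\nu_j$ and $\nu=\sum\alpha_j\nu_j$, with probability weights

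$$\tilde\alpha_j\propto2^{-2^{j\gamma}},\qquad \alpha_j\propto2^{-(C+1)2^{j\gamma}}.$$

Then $\nu(w)\le2^{O(T^\gamma)}\tilde\nu(w)$.

If $\beta=0$, take $\alpha_j=\tilde\alpha_j$ instead. The error (6) is then $O(T^\gamma)$ for all $j\le(2/\gamma)\log T$. The other indices have total weight $O(2^{-T^2})$, while the terms with $j=1$ are at least $2^{-O(T)}$. So in this case $|\log\tilde\nu(w)-\log\nu(w)|=O(T^\gamma)$.

With either choice of weights, (5) with $T\le2^j\le2T$ gives $R(w)\le2^{O(T^\gamma)}\nu(w)$.

It remains to follow $\tilde\nu$ with little memory. Define

$$c_{ij}=\sum_{l<i}\lceil-\log f_{lj}(v_l)\rceil,\qquad W_i=\sum_j\tilde\alpha_j2^{-c_{ij}}.$$

Within block $i$ let $F$ forecast according to the measure $W_i^{-1}\sum_j\tilde\alpha_j2^{-c_{ij}}f_{ij}$. The completed block receives a probability between $W_{i+1}/W_i$ and $2W_{i+1}/W_i$. Also, $c_{ij}$ exceeds its unrounded value by at most $i$. Hence $|\log F(w)-\log\tilde\nu(w)|\le n(T)$.

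The forecaster stores the current block and the integers $c_{ij}$ for active $j$, since the other $c_{ij}$ do not depend on the data. There are $O(\log T)$ such integers, each at most $T^{O(1)}$. The memory is therefore $O(b^*(T))$, which proves (i).

For (ii) I need some definitions. A *puzzle* of length $L$ consists of a finite set $\Omega$ with the uniform distribution, two maps $Z,Y:\Omega\to\{0,1\}^L$, and a forecaster $\rho$ on $\{0,1\}^{2L}$ with $\rho(ZY)>0$. Call $Z$ the *hint*, $Y$ the *text*, and $\rho$ the *solver*. The puzzle has *gap $K$ against* a forecaster $Q$ on $\{0,1\}^L$ if

$$\Pr\{\log Q(Y)\le\log\rho(ZY)-K\}\ge\tfrac12.$$

Thus the solver does better on hint and text together than $Q$ does on the text alone.

For a binary word $y$, let $\hat y$ be $y$ with a $0$ inserted after every bit. Given a forecaster $F$ and a word $w$, define a binary forecaster by $F_w(1\mid y)=F(1\mid w\hat y)$. Then $F_w(y)\ge F(\hat y\mid w)$.

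**Lemma 5** *For each $j\ge1$ let $\mathcal Z_j$ be a family of puzzles of unbounded lengths. One can choose a puzzle from each family, of length $L_j$, and construct a reviser $R$ and an ergodic $p\in S$, so that the following hold.*

*(a) If all solvers have memory at most $cL^\beta\log L$, for one constant $c$, then $R$ has memory $O(T^\beta\log T)$. If all have size at most $cL$, then $R$ is polynomial.*

*(b) Suppose that $(\nu,F)$ covers $R$ with exponent $\gamma\in(0,1)$ on a set of positive $p$-probability. Then for every large $j$ there is a word $w$, with $|w|+2L_j\le2^{j+8}L_j$, such that the $j$'th puzzle does not have gap $4^jL_j^\gamma$ against $F_w$.*

**Proof.** *The process.* I define words $B_j$ and dates $t'_j<t''_j$ by induction, starting from $B_0=0$ and $t''_0=1$. Write $B=B_{j-1}$ and $P=|B|$. Let $t'_j$ be a power of 2 exceeding both $t''_{j-1}$ and $2^{P+j+2}$. Choose a puzzle in $\mathcal Z_j$ of length $L=L_j\ge t'_j$, large enough for (8) below. Put

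$$q=\lceil2^{j+4}L/P\rceil,\qquad k=j+2+4L+qP,\qquad N=6qP+k.$$

Let $t''_j$ be the power of 2 in $[2k,4k)$. Then $t''_j<5qP$ and $N\le2^{j+8}L$. To each $\omega\in\Omega$ associate the *segment*

$$B^{6q}\ \ 1^{j+1}0\ \ \hat Z(\omega)\ \ B^q\ \ \hat Y(\omega),\tag{7}$$

of length $N$, and let $B_j$ be the concatenation of all the segments. Call $1^{j+1}0$ the *marker*. Every piece of (7) ends in $0$, and no piece other than the marker contains $j+1$ consecutive ones. So the marker occurs only where it is displayed.

The symbols of $B_j$ outside the copies of $B$ form a fraction at most $2^{-j}$ of it. The rank-one construction therefore applies (see Ferenczi, 1997). Tower $j$ has its levels labeled by the symbols of $B_j$. It is made by cutting tower $j-1$ into equal columns, one for each copy of $B$, and stacking these together with new levels. The result is an ergodic transformation of a probability space, and every event of positive probability fills more than 99 percent of some level of some tower. Let $p$ be the law of the sequence of labels along an orbit.

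*The reviser.* Before $t'_1$ his rule is the uniform forecast. On $[t'_j,t''_j)$ it is the *copy rule*, which predicts with certainty the symbol seen $P$ places earlier. On $[t''_j,t'_{j+1})$ it is the *full rule*. This finds the latest marker among the last $k$ symbols and aligns (7) with it. If the next position belongs to $\hat Z$ or $\hat Y$, the rule predicts the inserted zeros with certainty and uses the solver for the other positions, reading any nonzero symbol as 1. In all other cases it copies.

At dates in $[2^n,2^{n+1})$ the reviser mixes the current rule with the uniform forecast, giving the latter weight $2^{-n}$. This defines strictly positive transition probabilities of order at most $2^n$. They are the forecasts, at these dates, of the point prior on the corresponding stationary chain. Thus $R$ is a reviser, with revision dates $2^n$ and orders $2^n$.

He can always store the last $\lfloor\log T\rfloor$ symbols, which suffice for copying and for detecting markers. From date $t''_j/2\ge k$ until $t'_{j+1}$ he also keeps the distance to the latest marker, capped at $k$, and the state of the solver. These are correct from date $t''_j$ on. Alternatively, a circuit can find the marker and select the appropriate circuit of the solver. Since $L\le k\le T$ whenever the solver is run, (a) follows.

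*The reviser's score.* Call a position in (7) *early* if it lies in one of the first $q$ copies of $B$, and *late* if it lies in one of the last $q$. Let $e$ be the word running from an early position to the end of the segment. On $e$ the marker arrives after date $t''_j$, and $e$ ends before $t'_{j+1}$.

From date $t'_j$ on, copying can fail only on the marker and on the first $P$ symbols after $\hat Z$. Each failure costs at most $\log(Nm)$. The uniform admixture costs at most 2 in each dyadic interval of dates. Therefore

$$\log\rho(ZY)-\log R(e)\le t'_j\log(t'_jm)+(P+j+2)\log(Nm)+2\log N\le\log^2L,\tag{8}$$

the last inequality holding once $L$ is large, because $t'_j$ and $P$ were fixed first.

*Proof of (b).* For some $C$, the event $A$ that (3) holds with this $C$ has positive probability. Choose a level $E$ of a tower $j_0$ with $\Pr(A\mid E)>0.99$, and let $j>j_0$. Given $E$, the starting point in $B_j$ is described by a segment $\omega$ and a position within (7). These are independent, $\omega$ is uniform, and the position is early with probability $1/7$ and late with probability $1/7$.

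Hence we can fix an early position and a late position, given each of which $A$ has probability at least $0.93$. For at least 86 percent of the $\omega$, there is then a path in $A$ starting from each of the two positions in segment $\omega$.

The first of these paths begins with a word $e$ as in (8). The second begins with $w\hat Y(\omega)$, where $w$ is a suffix of $B^q$ that does not depend on $\omega$. Since $w\hat Y$ is a suffix of $e$, (1) and (3) give

$$F_w(Y)\ge F(w\hat Y)\ge2^{-CN^\gamma}\nu(w\hat Y)\ge2^{-CN^\gamma}\nu(e)\ge2^{-2CN^\gamma}R(e).$$

For large $j$ we have $2CN^\gamma+\log^2L<4^jL^\gamma$. Together with (8), this proves the lemma.

The puzzles for bounded memory rest on an idea from Maurer (1992) and Nisan and Zuckerman (1996): a keyed hash of a block too long to remember looks random to anyone who lacks the key.

**Lemma 6** *Let $L\ge8$, $s\ge4\log L$ and $b_0\ge0$ be integers with $b_0+9s\le L$. There is a puzzle of length $L$ whose solver has memory $O(s)$, and which has gap*

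$$\frac{Ls}{2(b_0+9s)}-9s$$

*against every forecaster with memory $b_0$.*

**Proof.** Identify $\{0,1\}^{4s}$ linearly with a field. Let $d=\lceil b_0/(4s)\rceil+1$ and $\ell=4sd$, so that $b_0+4s\le\ell\le b_0+8s$. The key is a uniform pair $\kappa=(\kappa_1,\kappa_2)$ of field elements. For $u=(u_1,\dots,u_d)\in\{0,1\}^\ell$, let $H_\kappa(u)$ be the first $s$ bits of $\kappa_2\sum_iu_i\kappa_1^{d-i}$. A nonzero polynomial of degree less than $d$ has fewer than $d$ roots, so Proposition 2 applies with $\zeta=d2^{-4s}$.

Put $n=\lfloor L/(\ell+s)\rfloor$. Let $U_1,\dots,U_n$ be independent and uniform in $\{0,1\}^\ell$, and let $V_i=H_\kappa(U_i)$. The hint is $\kappa$ and the text is $U_1V_1\cdots U_nV_n$, both padded with zeros. The solver forecasts $\kappa$ and the $U_i$ uniformly, and everything else with certainty. By Horner's rule it needs memory $O(s)$, and $\log\rho(ZY)=-8s-n\ell$.

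Let $Q$ have memory $b_0$, and let $\sigma_i$ be its state just before $V_i$. Let $\sigma_i^*$ be the corresponding state when all the $V_i$ are replaced by independent uniform words $V_i^*$.

In this second experiment, condition on everything before $U_i$, which is independent of $\kappa$. Given also $\sigma_i^*$, the block $U_i$ is uniform on a set whose reciprocal size has mean at most $2^{b_0-\ell}$. By Proposition 2 and Jensen's inequality, the distance between $(\kappa,\sigma_i^*,H_\kappa(U_i))$ and $(\kappa,\sigma_i^*,V_i^*)$ is at most

$$\sqrt{2^s(1+d)2^{-4s}}\le L^{-5}.$$

Reading a fresh block and hashing it cannot increase a distance. By induction, $(\kappa,\sigma_i,V_i)$ is within $iL^{-5}$ of $(\kappa,\sigma_i^*,V_i^*)$.

In any state, $Q$ gives probability above $2^{-s/2}$ to at most $2^{s/2}$ words of length $s$. Hence, except with probability $n(2^{-s/2}+L^{-4})\le\frac14$, it gives every $V_i$ probability at most $2^{-s/2}$. Each $U_i$ is uniform given the past, so the product of the probabilities given to the $U_i$ has mean $2^{-n\ell}$. It exceeds $4\cdot2^{-n\ell}$ with probability at most $\frac14$.

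Thus $\log Q(Y)\le2-n\ell-ns/2$ with probability at least $\frac12$. The resulting gap, $ns/2-8s-2$, is at least the one stated.

I can now prove part (ii) of Theorem 4. Fix $j$, and for large $L$ apply Lemma 6 with

$$s=4\lceil\min\{L^\beta\log L,\,L^\gamma\}\rceil,\qquad b_0=\lceil j\,b(2^{j+8}L)\rceil.$$

Since $b^*(L)$ has the order of $L^{1-\gamma}s$, we have $b_0+9s=o(L^{1-\gamma}s)$. Also $s=O(L^\gamma)$. So the lemma applies, and its gap divided by $L^\gamma$ tends to infinity.

Let $\mathcal Z_j$ consist of these puzzles with gap at least $4^jL^\gamma$, and take $R$ and $p$ from Lemma 5. If $F$ has memory $O(b)$, then for large $j$ the forecaster $F_w$ in Lemma 5(b) has memory at most $b_0$. Covering with positive probability is therefore impossible, and the theorem is proved.

**Corollary 7** *In Theorem 4(ii), suppose that $F$ has memory $O(b)$ and implements some prior, with exponent $\gamma$, along $p$-almost every path. Then, $p$-almost surely,*

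$$\limsup_{T\to\infty}\ T^{-\gamma}\left[\log R(x^T)-\log F(x^T)\right]=\infty.$$

**Proof.** On a path where the upper limit is not $+\infty$, (2) implies (3).

Randomization does not help $F$. Its coin tosses can be fixed in advance as functions of the date, and Fubini's theorem applies. The reviser's priors can also be given full support, by mixing the $n$'th with a full-support prior of weight so small that the score of that stage changes by at most $2^{-n}$. The forecaster $R$ then follows this modified reviser with a bounded error in score.

## 4 Bounded Computation

Now let memory be free, and require forecasters to be polynomial. A *generator* is a Boolean circuit with $n\ge1$ inputs and $n+1$ outputs. A circuit *avoids* the generator if it rejects every word in its range and accepts at least one quarter of all words of length $n+1$. Consider the following hypothesis.

**(H)** For every $c$ there is a generator, of size $g$ say, that is avoided by no circuit of size at most $g^c$.

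This asserts the existence of hitting-set generators, in a nonuniform form and for infinitely many lengths (see Hirahara, 2018, on such generators). A pseudorandom generator secure against circuits of polynomial size has this property. So (H) follows from the existence of a one-way function with that security (Håstad et al., 1999). In turn, (H) implies that NP does not have circuits of polynomial size, since such circuits could recognize the complement of the range.

**Theorem 8** *(i) If (H) holds, there are a polynomial reviser $R$ and an ergodic $p\in S$ with the following property. For every $\gamma\in(0,1)$, every prior $\nu$ and every polynomial $F$, the paths along which $(\nu,F)$ covers $R$ with exponent $\gamma$ have $p$-probability zero.*

*(ii) If (H) fails, then for every polynomial forecaster $R$ and every $\gamma\in(0,1)$ there are a prior $\nu$ and a polynomial $F$ that cover $R$ uniformly, with exponent $\gamma$.*

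Each part needs one lemma. The first is related to the observation of Ben-David et al. (1992) that one-way functions separate distributions that can be sampled from those that can be computed.

**Lemma 9** *Assume (H). For every $j\ge3$ there are puzzles of arbitrarily large length $L$ that have gap $L^{1-1/j}$ against every forecaster of size at most $L^j$. Their solvers have size at most an absolute constant times $L$.*

**Proof.** Take a generator $G$ from (H), with $n$ inputs and size $g$, for a large value of $c$. Every generator is avoided by a circuit of size $2^{O(g)}$, so $g$ tends to infinity with $c$. Put $h=g^j$ and $L=h(n+1)\le g^{j+1}$.

For a forecaster $Q$ on $\{0,1\}^{n+1}$ of size at most $L^j$, define the loss

$$\lambda(Q,y)=\min\{-\log Q(y),\ n+5\}.$$

I claim that, under some law of the input $z$, every such $Q$ has $E\lambda(Q,G(z))\ge n+\frac18$.

If not, the minimax theorem gives a random $Q$ whose mean loss is less than $n+\frac18$ at every $y$ in the range of $G$. By Hoeffding's inequality and a union bound, there are $J=O(n^3)$ forecasters $Q_i$ whose average loss is at most $n+\frac14$ throughout the range. Let $A$ be the set of all $y$ with average loss at most $n+\frac14$. By convexity,

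$$|A|\,2^{-n-1/4}\le\sum_y\frac1J\sum_i2^{-\lambda(Q_i,y)}\le\frac{17}{16},$$

so $|A|<\frac34\,2^{n+1}$. Membership in $A$ is decided by multiplying and comparing fractions, with a circuit of size $g^{O(j^2)}$. Its negation avoids $G$, which is impossible for large $c$. This proves the claim.

Take a nearby law with rational probabilities, for which the bound is $n+\frac1{10}$. Let $z_1,\dots,z_h$ be independent draws from it. They can be realized on a finite set with the uniform distribution. The hint is $z_1\cdots z_h$, padded with zeros, and the text is $G(z_1)\cdots G(z_h)$. The solver forecasts the $z_i$ uniformly and computes the rest, so $\log\rho(ZY)=-hn$.

Fixing a prefix does not increase the size of a forecaster. Hence, for any $Q$ on $\{0,1\}^L$ of size at most $L^j$, the loss on each block has conditional mean at least $n+\frac1{10}$. By Azuma's inequality, $\log Q(Y)\le-hn-h/20$ except with probability $\exp[-h/(200(n+5)^2)]$. For large $g$ this probability is below $\frac12$, and $h/20\ge L^{1-1/j}$. This proves the lemma.

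To prove Theorem 8(i), let $\mathcal Z_j$ consist of these puzzles with $L\ge4^{j^2}$, and put $\mathcal Z_1=\mathcal Z_2=\mathcal Z_3$. Apply Lemma 5. For large $j$ we have $4^jL_j^\gamma\le L_j^{1-1/j}$, and the forecaster $F_w$ obtained from a polynomial $F$ has size at most $L_j^j$. Lemma 5(b) then rules out covering with positive probability.

The second lemma is assembled from known techniques. Its first step combines the boosting argument of Trevisan, Tulsiani and Vadhan (2009) with the generator construction of Haitner, Reingold and Vadhan (2013) and Vadhan and Zheng (2012). Its last step follows the coding argument of Lu, Oliveira and Zimand (2022).

**Lemma 10** *Suppose that (H) fails. Let a circuit of size at most $g$, given uniform input bits, produce a word in $\{0,1\}^n$ with law $\pi$. Then some forecaster $Q$ on $\{0,1\}^n$, of size $g^{O(1)}$, satisfies $Q(y)\ge g^{-O(1)}\pi(y)$ for all $y$. The implied constants do not depend on the circuit.*

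**Proof.** Let $c$ be a constant for which (H) fails. We may take $g$ to be large.

*Step 1.* Let $G$ be a circuit of size at most $g$, with $d\ge1$ inputs and $n$ outputs. Let $y=(y_1,\dots,y_n)$ have any law supported in the range of $G$. I shall find a forecaster of size $g^{O(1)}$, with all one-step probabilities at least $\eta=g^{-5}$, such that $E[-\log Q(y)]<d+1$.

Fix $i$ and write $W=(y_1,\dots,y_{i-1})$. There is a function $f(W)$, whose values are multiples of $\eta$ in $[0,1]$, such that

$$|E[(y_i-f)\chi]|\le\eta\tag{9}$$

whenever $\chi$ is a zero-one function of $f$, or a zero-one function of $W$ computed by a circuit of size at most $g^{8c}+g^8$.

To find it, start with $f=0$. While some $\chi$ violates (9), replace $f$ by $f\pm\eta\chi$, with the sign of the violation, and truncate to $[0,1]$. This lowers $E(y_i-f)^2$ by at least $\eta^2$. So there are at most $\eta^{-2}$ steps, each adding $g^{O(1)}$ gates to the circuit for $f$.

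Define $Q(1\mid W)=\eta+(1-2\eta)f$ and $\Lambda_i=E[-\log Q(y_i\mid W)]$. Let $\tilde y_i$ be a bit that, given $W$, equals 1 with probability $f$. The log odds of $Q$ are a function of $f$ bounded by $\log(1/\eta)$. Hence (9) gives

$$E[-\log Q(\tilde y_i\mid W)]\ge\Lambda_i-2\eta\log(1/\eta).$$

Put $h=g^3$ and $\epsilon=1/(4g)$. Form a matrix whose rows are $h$ independent copies of $y$. Let $C_i$ be its $i$'th column, and $\tilde C_i$ the column of the corresponding bits $\tilde y_i$. Given the earlier columns, the realized value of $\tilde C_i$ has probability at most $(1-2\eta)^{-h}\prod Q(\tilde y_i\mid W)$, the product being over rows. By Hoeffding's inequality this is at most $2^{-h(\Lambda_i-\epsilon)}$, outside an event of probability $g^{-3}$.

Let $s_i=\max\{0,\lfloor h(\Lambda_i-2\epsilon)\rfloor\}$. A random linear map into $\{0,1\}^{s_i}$ satisfies Proposition 2 with $\zeta=0$. Apply the proposition given the earlier columns and the complement of the exceptional event, and then average. We obtain a fixed linear map $\Phi_i$ for which $(C_1,\dots,C_{i-1},\Phi_i\tilde C_i)$ is within distance $g^{-2}$ of the earlier columns followed by an independent uniform word.

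Suppose that $\sum\Lambda_i\ge d+1$. Then $\sum s_i\ge h(d+\frac12)-n>hd$. The word $(\Phi_1C_1,\dots,\Phi_nC_n)$ lies in the range of a circuit of size at most $g^8$ with $hd$ inputs. Keeping its first $hd+1$ outputs gives a generator. So some circuit of size at most $g^{8c}$ always rejects this word, but accepts a uniform word with probability at least $\frac14$.

Now replace $\Phi_nC_n,\Phi_{n-1}C_{n-1},\dots$ by uniform words, in that order. At stage $i$, first change $C_i$ into $\tilde C_i$ one row at a time. With the other rows and the uniform words held fixed, acceptance is a function $\chi(W,y_i)$ with a circuit of size at most $g^{8c}+g^8$. The change in its mean is

$$\big|E[(y_i-f)(\chi(W,1)-\chi(W,0))]\big|\le2\eta,$$

by (9). Then replace $\Phi_i\tilde C_i$ by a uniform word. The total change is at most $n(2h\eta+g^{-2})\le3/g<\frac14$, a contradiction. Hence $\sum\Lambda_i<d+1$.

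*Step 2.* By Step 1 and the minimax theorem, some random forecaster of this kind has mean loss at most $d+1$ at every point of the range of $G$. The losses are bounded by $n\log(1/\eta)$. By Hoeffding's inequality, $g^{O(1)}$ such forecasters have average loss at most $d+2$ throughout the range. Their average, as a measure, gives every point of the range probability at least $2^{-d-2}$.

*Step 3.* For $e=0,\dots,g$ let $A_e=\{y:\pi(y)\ge2^{-e}\}$. These sets exhaust the support of $\pi$. A random affine map from $\{0,1\}^{e+1}$ to the inputs of the sampling circuit has pairwise independent uniform values. By Chebyshev's inequality, one of these values produces a given $y\in A_e$ with probability at least $\frac12$. Some $n+1$ affine maps therefore produce all of $A_e$.

Thus $A_e$ lies in the range of a circuit of size $g^{O(1)}$ with $e+O(\log g)$ inputs. Step 2 gives a forecaster $Q_e$ that is at least $2^{-e}g^{-O(1)}$ on $A_e$. The average of the $Q_e$ satisfies the lemma.

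It remains to prove Theorem 8(ii). Let $N=2^j$, $j\ge1$. Multiply the forecasts of $R$ by $1-1/N$, round them up to multiples of $2^{-\lceil\log(Nm)\rceil}$, and give the remaining mass to the symbol 0. The resulting law on $I^N$ is at least $R/4$, and a circuit of size $N^{O(1)}$ samples it exactly.

Make this law stationary as in Proposition 1, and call the result $\nu_j$. Put $\nu=\sum\alpha_j\nu_j$, with $\alpha_j\propto2^{-2^{j\gamma}}$. A term with $T\le2^j\le2T$ gives $R(x^T)\le2^{O(T^\gamma)}\nu(x^T)$.

Fix $i\ge1$. For $j\le2i/\gamma$, the first $2^i$ symbols of $\nu_j$ can be sampled by a circuit of size $2^{O(i)}$. Code the symbols in binary and apply Lemma 10. The remaining $j$ have total weight $O(2^{-4^i})$, which is $O(m^{-2^i})$. Averaging the resulting forecasters together with the uniform one, we obtain $Q_i$, of size $2^{O(i)}$, with

$$Q_i(w)\ge2^{-O(i)}\nu(w)\quad\text{for }|w|\le2^i.$$

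Let $F_i$ use the forecasts of $Q_i$ at dates in $[2^{i\gamma},2^i)$, and uniform forecasts at all other dates. Then $F_i(w)\ge m^{-2^{i\gamma}-1}Q_i(w)$ for $|w|\le2^i$. Put $F=\sum_i2^{-i}F_i$. A term with $T\le2^i\le2T$ gives $\nu(x^T)\le2^{O(T^\gamma)}F(x^T)$.

Through date $T$, all the $F_i$ with $2^{i\gamma}>T$ are uniform. The other $O(\log T)$ of them have size $T^{O(1)}$. Hence $F$ is polynomial, and the theorem is proved.

I leave two questions open. First, in Theorem 8(ii), and in Theorem 4(i) for $0<\beta<\gamma$, the forecaster $F$ earns the prior's score but may exceed it. I do not know what resources are needed there for implementation in the sense of (2). Second, the almost sure lower bounds use processes of zero entropy, and show that covering fails at infinitely many dates. It would be useful to know whether they hold for rapidly mixing processes, or at all large dates.

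## 5 References

Ben-David, Shai, Benny Chor, Oded Goldreich, and Michael Luby, "On the Theory of Average Case Complexity," *J. of Computer and System Sciences*, 44 (1992), 193-219.

Ferenczi, Sébastien, "Systems of Finite Rank," *Colloquium Mathematicum*, 73 (1997), 35-65.

Fortnow, Lance, and Rakesh Vohra, "The Complexity of Forecast Testing," *Econometrica*, 77 (2009), 93-105.

Haitner, Iftach, Omer Reingold, and Salil Vadhan, "Efficiency Improvements in Constructing Pseudorandom Generators from One-Way Functions," *SIAM J. on Computing*, 42 (2013), 1405-1430.

Håstad, Johan, Russell Impagliazzo, Leonid Levin, and Michael Luby, "A Pseudorandom Generator from Any One-Way Function," *SIAM J. on Computing*, 28 (1999), 1364-1396.

Hellman, Martin, and Thomas Cover, "Learning with Finite Memory," *Annals of Mathematical Statistics*, 41 (1970), 765-782.

Hirahara, Shuichi, "Non-Black-Box Worst-Case to Average-Case Reductions within NP," *IEEE Symposium on Foundations of Computer Science*, 2018.

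Lu, Zhenjian, Igor Oliveira, and Marius Zimand, "Optimal Coding Theorems in Time-Bounded Kolmogorov Complexity," *International Colloquium on Automata, Languages, and Programming*, 2022.

Maurer, Ueli, "Conditionally-Perfect Secrecy and a Provably-Secure Randomized Cipher," *J. of Cryptology*, 5 (1992), 53-66.

Nisan, Noam, and David Zuckerman, "Randomness Is Linear in Space," *J. of Computer and System Sciences*, 52 (1996), 43-52.

Radner, Roy, "Bayesian Analysis and Model Revision for k'th Order Markov Chains with Unknown k," Stern School of Business, New York University, CeDER-04-11, draft of October 2, 2002.

Ryabko, Daniil, "Things Bayes Can't Do," arXiv:1610.08239, 2016.

Ryabko, Daniil, "Finite-Time Optimality of Bayesian Predictors," arXiv:1812.08292, 2018.

Sharan, Vatsal, Sham Kakade, Percy Liang, and Gregory Valiant, "Prediction with a Short Memory," *ACM Symposium on Theory of Computing*, 2018 (arXiv:1612.02526).

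Trevisan, Luca, Madhur Tulsiani, and Salil Vadhan, "Regularity, Boosting, and Efficiently Simulating Every High-Entropy Distribution," *IEEE Conference on Computational Complexity*, 2009.

Vadhan, Salil, and Colin Jia Zheng, "Characterizing Pseudoentropy and Simplifying Pseudorandom Generator Constructions," *ACM Symposium on Theory of Computing*, 2012.

van Aardenne-Ehrenfest, T., and N. G. de Bruijn, "Circuits and Trees in Oriented Linear Graphs," *Simon Stevin*, 28 (1951), 203-217.

van Erven, Tim, Peter Grünwald, and Steven de Rooij, "Catching Up Faster by Switching Sooner," *J. of the Royal Statistical Society, Series B*, 74 (2012), 361-417.

Wilson, Andrea, "Bounded Memory and Biases in Information Processing," *Econometrica*, 82 (2014), 2257-2294.
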